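\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,mdframed,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newmdtheoremenv{theorem}{Theorem}
\newmdtheoremenv{proposition}{Proposition}
\newmdtheoremenv{lemma}{Lemma}
\newmdtheoremenv{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\task}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\square$}

\title{One, Two, or Three Inner Solves:\\ Tight Complexity Bounds for First-Order Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FO-B-MAML algorithm of Chayti and Jaggi estimates a meta-gradient by solving a perturbed inner problem twice for each sampled task. It finds an $\eps$-stationary point with $O(\eps^{-4})$ solves. We determine how far this can be improved by any randomized, adaptive learner that solves each task at most $k$ times, for every $k$.

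Let $p$ be the order of smoothness, where $p=1$ and $p=2$ are the settings of their forward and symmetric estimators. With \textbf{two} solves per task, the optimal total number of solves is $\Theta(\eps^{-3-1/p})$. For $p=1$, FO-B-MAML is therefore optimal among two-solve methods. With \textbf{three} solves the complexity drops to $\Theta(\eps^{-3})$, and further solves do not lower it. With \textbf{one} solve, no finite budget suffices. If the training losses are also Lipschitz, the one-solve complexity is $\Theta(\eps^{-3-3/p})$. The bounds are dimension-free and have no logarithmic gaps. The main construction is a distribution of individually smooth tasks whose solution maps are hidden behind a random affine function, which three solves can cancel and two cannot.
\end{abstract}

\section{Introduction}

Optimization-based meta-learning looks for a parameter from which a model adapts well to a new task \citep{finn}. In its bi-level form, B-MAML, adaptation is a proximal step on the training loss \citep{imaml}, and the exact meta-gradient involves the Hessian of that loss. \citet{cj} avoid the Hessian by adding a small multiple of the test loss to the inner problem and taking the difference of two solutions.

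The number two raises questions in both directions. Chayti and Jaggi name the repeated solve as a main drawback of their method. They also remark that estimators with more solves can be built. Can the second solve be dropped? Can two solves be used better? What would a third one gain?

The bias of a finite-difference formula does not answer these questions. With an accurate solver, two solves already give the meta-gradient of a task to any precision. What remains is the cost of averaging over tasks, and we show that the exponent of this cost depends on the number of solves per task.

\textbf{Contributions:}
\begin{enumerate}
\item \textbf{A lower bound for all two-solve methods.} They need $\Omega(\eps^{-3-1/p})$ solves. This holds for exact solves, made at different meta-parameters and at different times, that also reveal the values and gradients of both losses at the solution.
\item \textbf{An optimal three-solve method.} A second difference with a random sign gives an $O(\eps^{-3})$ algorithm. We prove a matching lower bound for learners with unlimited solves per task.
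\item \textbf{The cost of a single solve.} One solve per task gives no finite guarantee under the assumptions of \citet{cj}. With Lipschitz training losses it costs $\Omega(\eps^{-3-3/p})$.
\item \textbf{Matching algorithms.} The one-solve and two-solve lower bounds are attained for every $p\ge1$.
\end{enumerate}

\section{Related Work}

\textbf{Perturbation-based meta-gradients.}
Differentiating with respect to a perturbation of the inner objective goes back to equilibrium propagation \citep{ep}. It was used for meta-learning by \citet{zucchet} and for stochastic bilevel optimization by \citet{kwon23}. Our closest reference is \citet{cj}, whose Theorem~2 with a constant batch size uses $O(\eps^{-4})$ solves. That paper gives no lower bound.

\textbf{Complexity of stochastic bilevel optimization.}
\citet{chen} use higher-order differences to obtain $\tilde O(\eps^{-4-2/p})$ stochastic gradient calls under order-$p$ smoothness in the lower variable. After the work of \citet{kwon24}, matching lower bounds were proved by \citet{gu}, \citet{pan} and \citet{wu}. These results count noisy gradients of one bilevel problem, with noise of bounded variance. They do not apply here, because our inner problems are solved exactly and all randomness comes from sampling tasks, each of which is smooth. We share with \citet{kwon24} the idea of hiding information in the lower-level objective.

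\textbf{Single-level rates.}
Our outer loop is the recursive estimator of \citet{sarah} and \citet{spider}. Applied directly to FO-B-MAML it needs four solves per task, and our contribution is to use three. For $p=2$, our two-solve upper bound has the rate $\eps^{-7/2}$ of \citet{cm}. For general $p$ we use a finite-difference version of the gradient transport of \citet{arj20}.

Our lower bounds follow the chain method of \citet{carmon} and \citet{arj23}. The latter prove $\Omega(\eps^{-4})$ under bounded variance and $\Omega(\eps^{-3})$ under mean-squared smoothness. Their instances use rare, very large gradients, which the assumptions of B-MAML forbid. They also ask whether mean-squared smoothness helps when each sample is queried once. Two solves can imitate one such query, so our two-solve bound must overcome the same difficulty.

\textbf{Multi-point feedback.}
A gap between one and two evaluations per sample is familiar in derivative-free convex optimization \citep{adx,shamir,duchi}. We borrow randomized one-point differences \citep{pt} and random-sign second differences \citep{spall} from derivative-free methods. The Gaussian conditioning step in our proof is standard \citep{bm}.

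\section{Preliminaries}

\subsection{B-MAML and the perturbed inner problem}

A task $\task=(\hat f,f)$ consists of a training loss and a test loss on $\R^d$. For a fixed $\lambda>0$, let
\begin{equation}\label{eq:inner}
\phi^\star_\nu(\theta)=\argmin_\phi\ \nu f(\phi)+\hat f(\phi)+\frac\lambda2\|\phi-\theta\|^2 .
\end{equation}
Tasks are drawn independently from an unknown distribution. The meta-objective is
\[
F(\theta)=\E\,F_\task(\theta),\qquad F_\task(\theta)=f(\phi^\star_0(\theta)).
\]
\citet{cj} show that $\nabla F_\task(\theta)=-\lambda\,\partial_\nu\phi^\star_\nu(\theta)|_{\nu=0}$, and they use the estimators
\[
g^{\rm For}_\nu(\theta)=-\lambda\frac{\phi^\star_\nu(\theta)-\phi^\star_0(\theta)}{\nu},\qquad
g^{\rm Sym}_\nu(\theta)=-\lambda\frac{\phi^\star_\nu(\theta)-\phi^\star_{-\nu}(\theta)}{2\nu}.
\]

\subsection{Learners with $k$ solves per task}

In a \emph{solve}, the learner selects a new or previously drawn task and a query $(\nu,\theta)\in\mathcal V_0\times\R^d$. The interval $\mathcal V_0$ is specified in Section~\ref{sec:ass}. The learner receives
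\[
\phi=\phi^\star_\nu(\theta),\qquad f(\phi),\qquad \hat f(\phi),\qquad \nabla f(\phi).
\]
These also determine $\nabla\hat f(\phi)$, by optimality. The learner has no other access to the tasks.

A \emph{$k$-solve learner} solves each task at most $k$ times. It may be randomized and adaptive, with unlimited memory and computation. FO-B-MAML is a two-solve learner. The proximal versions of FO-MAML and Reptile are one-solve learners, and the proximal version of ES-MAML \citep{es} uses one solve per perturbation.

Let $N_k(\eps)$ be the least $N$ with the following property. In every dimension, some $k$-solve learner makes at most $N$ solves in total and returns $\theta_{\rm out}$ with $\E\|\nabla F(\theta_{\rm out})\|\le\eps$ for every admissible task distribution. For fixed $k$, the number of solves and the number of tasks used agree up to a factor $k$.

\section{Three-Solve B-MAML}

Variance reduction needs an estimate of the change in the meta-gradient between nearby points $\theta$ and $\theta'$. The difference $g^{\rm Sym}_\nu(\theta')-g^{\rm Sym}_\nu(\theta)$ uses the four corners of a rectangle in $(\nu,\theta)$. We use one random diagonal and the center. For a uniform sign $\sigma\in\{\pm1\}$, define
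\begin{equation}\label{eq:three}
g^{\rm Diag}_\nu(\theta,\theta')=-\frac{\lambda\sigma}{\nu}\Big[\phi^\star_{\sigma\nu}(\theta')+\phi^\star_{-\sigma\nu}(\theta)-2\phi^\star_0\Big(\frac{\theta+\theta'}2\Big)\Big].
\end{equation}

\begin{proposition}\label{prop:three}
Under Assumptions~\ref{a1} and~\ref{a2} with $p=1$, for every task and every positive $\nu\in\mathcal V_0$,
\[
\E_\sigma\, g^{\rm Diag}_\nu(\theta,\theta')=g^{\rm Sym}_\nu(\theta')-g^{\rm Sym}_\nu(\theta),\qquad
\|g^{\rm Diag}_\nu(\theta,\theta')\|=O\Big(\nu+\frac{\|\theta'-\theta\|^2}{\nu}\Big).
\]
\end{proposition}

\textbf{Sketch of the proof.} The center cancels in expectation. The three queries are collinear and equally spaced, so the affine part of the solution map cancels for each value of $\sigma$.

When $\nu$ equals the step length, \eqref{eq:three} is of the order of the step length, as variance reduction requires. This gives Algorithm~\ref{alg}.

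\begin{algorithm}[h]
\caption{Three-Solve B-MAML}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Require:} accuracy parameter $\eps$. Set $\theta_0=0$ and $Q=\lceil1/\eps\rceil$.
\FOR{$t=0,\dots,\lceil\eps^{-2}\rceil-1$}
\IF{$Q$ divides $t$}
\STATE $g_t\gets$ mean of $g^{\rm Sym}_\eps(\theta_t)$ over $\lceil\eps^{-2}\rceil$ new tasks
\ELSE
\STATE $g_t\gets g_{t-1}+{}$mean of $g^{\rm Diag}_\eps(\theta_{t-1},\theta_t)$ over $Q$ new tasks with independent signs
\ENDIF
\STATE $\theta_{t+1}\gets\theta_t-\eps d_t$, where $d_t=g_t/\|g_t\|$ (any unit vector if $g_t=0$)
\ENDFOR
\STATE \textbf{Return} $\theta_t$ for a uniformly random $t$ in the range of the loop
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We state the assumptions, then the upper bounds, then the lower bounds. Complete proofs are in Appendix~\ref{app}.

\subsection{Assumptions}\label{sec:ass}

Fix an integer $p\ge1$. All constants below are positive.

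\begin{assumption}[Training losses]\label{a1}
For every task, $\nabla^l\hat f$ is $\hat L_l$-Lipschitz for $1\le l\le p+1$. Moreover, $\mu:=\lambda-\hat L_1>0$.
\end{assumption}
\begin{assumption}[Test losses]\label{a2}
For every task, $\nabla^lf$ is $L_l$-Lipschitz for $0\le l\le p$.
\end{assumption}
\begin{assumption}[Initial gap]\label{a3}
$F$ is finite and $F(0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[Lipschitz training losses, used only for $k=1$]\label{a4}
For every task, $\hat f$ is $\hat L_0$-Lipschitz.
\end{assumption}

\textbf{Discussion of Assumptions.}
The cases $p=1$ and $p=2$ are the regularity conditions that \citet{cj} use for the forward and symmetric estimators. As in their paper, $\mathcal V_0=(-\mu/L_1,\mu/L_1)$, and \eqref{eq:inner} is strongly convex on this interval. Their task-similarity condition holds with $\zeta=\lambda L_0/\mu$, and our hard instances can be scaled to meet any fixed $\zeta>0$. A distribution is \emph{admissible} if it satisfies Assumptions~\ref{a1}--\ref{a3}. We write $N_1^{\rm Lip}$ for the one-solve complexity when Assumption~\ref{a4} is added. Hidden constants depend only on $p$, $\lambda$ and the constants in the assumptions.

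\subsection{Convergence Results}

\begin{theorem}[Upper bounds]\label{th:up}
For all sufficiently small $\eps$,
\[
N_1^{\rm Lip}(\eps)=O(\eps^{-3-3/p}),\qquad N_2(\eps)=O(\eps^{-3-1/p}),\qquad N_3(\eps)=O(\eps^{-3}).
\]
The learners use only the solutions $\phi^\star_\nu(\theta)$. They tolerate an error of norm $c\eps^3$ in each solution, for a constant $c>0$.
\end{theorem}

With exact inner gradients, gradient descent reaches this precision in a logarithmic number of steps. The three learners are thus fully first-order.

\subsection{Lower Bounds}

\begin{theorem}[Lower bounds]\label{th:low}
For all sufficiently small $\eps$,
\[
N_1(\eps)=\infty,\qquad N_1^{\rm Lip}(\eps)=\Omega(\eps^{-3-3/p}),\qquad N_2(\eps)=\Omega(\eps^{-3-1/p}),\qquad N_\infty(\eps)=\Omega(\eps^{-3}).
\]
\end{theorem}

Since $N_k$ is nonincreasing in $k$, the two theorems determine its order for every $k$. Table~\ref{tab} lists the results.

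\begin{table}[h]
\centering
\caption{Total number of inner solves needed for an $\eps$-stationary point.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Solves per task & $p=1$ & $p=2$ & general $p$\\
\midrule
2, FO-B-MAML \citep{cj} & $O(\eps^{-4})$ & $O(\eps^{-4})$ & $O(\eps^{-4})$\\
\midrule
1 & $\infty$ & $\infty$ & $\infty$\\
1, Lipschitz training losses & $\Theta(\eps^{-6})$ & $\Theta(\eps^{-9/2})$ & $\Theta(\eps^{-3-3/p})$\\
2 & $\Theta(\eps^{-4})$ & $\Theta(\eps^{-7/2})$ & $\Theta(\eps^{-3-1/p})$\\
$3\le k\le\infty$ & $\Theta(\eps^{-3})$ & $\Theta(\eps^{-3})$ & $\Theta(\eps^{-3})$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Sketch of the proof.}
Let $r=\eps^{1/p}$. For $k\le2$, the meta-objective is a chain of about $1/(\eps r)$ links, each of width $r$. To pass link $j$, the learner must find a vector with constant correlation to a hidden unit vector $v_j$, which we call the \emph{key}. All keys lie in one space, so a single bounded noise vector hides them all.

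The keys occur only in the training loss, and they reach $\nabla F$ through its Hessian. As a result, a solution contains the key with a coefficient that is of size $O(\eps r)$ and is $O(\eps)$-Lipschitz in $(\nu,\theta)$.

We then apply a random shear to each task. This preserves smoothness and leaves $F$ unchanged, but it adds a random affine function of the query to the solution map. One solve now sees the key with signal-to-noise ratio $O(\eps r)$. A second solve can cancel the constant part of the noise but not its linear part, so the ratio is still $O(\eps)$. Each link therefore costs $\Omega((\eps r)^{-2})$ solves when $k=1$ and $\Omega(\eps^{-2})$ solves when $k=2$.

For $k=\infty$ we use $1/\eps$ links of constant width, and each task contains only a noisy copy of each key.

\section{General Discussion}

\textbf{Where to place a third solve.}
A higher-order formula in $\nu$ at a fixed $\theta$ relaxes the precision required of the solver, but it still estimates one task gradient at one point. The improvement in Table~\ref{tab} comes from varying $\nu$ and $\theta$ together. Extra smoothness narrows the gap between two and three solves and never closes it for finite $p$.

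\textbf{Limitations.}
The lower bounds treat the solver as a black box, so they do not cover methods that inspect its trajectory or query Hessians. They take the dimension large relative to $1/\eps$. The two-solve instance has training losses with a quadratic part. This is allowed by \citet{cj} but violates Assumption~\ref{a4}, and we do not prove the two-solve bound under that assumption. We also do not optimize the dependence on the smoothness constants, or count the work inside a solve when inner gradients are noisy.

\section{Conclusion}

We have found the complexity of B-MAML for every limit on the number of perturbed solves per task. Removing the second solve of FO-B-MAML costs at least a factor $\eps^{-2/p}$ relative to the best two-solve method. Under the forward assumptions, FO-B-MAML already has the best two-solve rate. A third solve gives $\eps^{-3}$, and no number of solves improves on that.

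\appendix
\section{Missing proofs}\label{app}

The constants $C$ and $c$, and those in $O(\cdot)$, depend only on $p$, $\lambda$ and the constants in the assumptions. We prove the upper bounds for accuracy $C\eps$ and the lower bounds for accuracy a fixed small multiple of $\eps$. Rescaling $\eps$ then gives the theorems.

\subsection{Regularity of the solution map and proof of Proposition~\ref{prop:three}}

\begin{lemma}\label{lem:reg}
Fix a task satisfying Assumptions~\ref{a1} and~\ref{a2}. Let $P=\phi^\star_0$ and $\nu\in\mathcal V_0$.
\begin{enumerate}
\item[(a)] $\|\nabla F_\task\|\le C$, and the derivatives of $\nabla F_\task$ of orders $0,\dots,p-1$ are $C$-Lipschitz.
\item[(b)] $\phi^\star_\nu(\theta+e)=P(\theta)+DP(\theta)e-\frac\nu\lambda\nabla F_\task(\theta)+O(\nu^2+\|e\|^2)$.
\item[(c)] $\phi^\star_\nu(\theta)=\pi(\nu)+O(|\nu|^{p+1})$ for a polynomial $\pi$ of degree at most $p$ with $\pi'(0)=-\nabla F_\task(\theta)/\lambda$.
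\end{enumerate}
\end{lemma}

\textbf{Proof.} The map $P$ is the inverse of $\mathrm{id}+\nabla\hat f/\lambda$. Hence $DP=(I+\nabla^2\hat f(P)/\lambda)^{-1}$, which is symmetric with norm at most $\lambda/\mu$. Differentiating this identity shows that $DP,\dots,D^pP$ are bounded and Lipschitz. Since $\nabla F_\task=DP\,\nabla f(P)$, we obtain (a).

The optimality condition of \eqref{eq:inner} can be written as
\begin{equation}\label{eq:fix}
\phi^\star_\nu(\theta)=P\Big(\theta-\frac\nu\lambda\nabla f(\phi^\star_\nu(\theta))\Big).
\end{equation}
It gives $\phi^\star_\nu(\theta+e)=P(\theta)+O(|\nu|+\|e\|)$. Substituting this into \eqref{eq:fix} and expanding $P$ to first order proves (b).

For (c), suppose that $\phi^\star_\nu(\theta)-P(\theta)$ is a polynomial in $\nu$ with bounded coefficients plus $O(|\nu|^l)$, where $l\le p$. This holds for $l=1$. By Taylor's theorem, $\nabla f(\phi^\star_\nu(\theta))$ has the same form. After multiplication by $\nu$, the remainder is $O(|\nu|^{l+1})$. Expanding $P$ to order $l$ in \eqref{eq:fix} gives the hypothesis for $l+1$. At $l=p+1$ we absorb terms of degree above $p$ into the remainder, and (b) identifies the linear coefficient. \done

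\medskip
\textbf{Proof of Proposition~\ref{prop:three}.} The average of \eqref{eq:three} over $\sigma$ is
\[
-\frac{\lambda}{2\nu}\big[\phi^\star_\nu(\theta')+\phi^\star_{-\nu}(\theta)-\phi^\star_{-\nu}(\theta')-\phi^\star_\nu(\theta)\big]=g^{\rm Sym}_\nu(\theta')-g^{\rm Sym}_\nu(\theta).
\]
Apply Lemma~\ref{lem:reg}(b) at the midpoint, with $e=\pm(\theta'-\theta)/2$. The bracket in \eqref{eq:three} is then $O(\nu^2+\|\theta'-\theta\|^2)$. \done

\subsection{Proof of Theorem~\ref{th:up}}

All three learners take the $\lceil\eps^{-2}\rceil$ normalized steps of Algorithm~\ref{alg}. They differ only in how they form $g_t$. By Lemma~\ref{lem:reg}(a),
\[
F(\theta_{t+1})\le F(\theta_t)-\eps\|\nabla F(\theta_t)\|+2\eps\|g_t-\nabla F(\theta_t)\|+C\eps^2 .
\]
Summing over $t$ gives $\E\|\nabla F(\theta_{\rm out})\|\le C\eps$, provided that
\begin{equation}\label{eq:track}
\E\|g_t-\nabla F(\theta_t)\|\le C\eps\quad\text{for all }t.
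\end{equation}

\textbf{Three solves.} Let $\bar g(\theta)=\E\,g^{\rm Sym}_\eps(\theta)$. By Lemma~\ref{lem:reg}, $g^{\rm Sym}_\eps$ is bounded and $\|\bar g-\nabla F\|\le C\eps$. At a restart, $g_t-\bar g(\theta_t)$ has second moment $O(\eps^2)$. By Proposition~\ref{prop:three}, it then changes by fewer than $Q$ martingale increments, each with second moment $O(\eps^2/Q)$. This proves \eqref{eq:track}. The number of solves is $O(\eps^{-2}(Q+\eps^{-2}/Q))=O(\eps^{-3})$.

\textbf{One and two solves.} Let $r=\eps^{1/p}$. We first define an estimator $G(\theta)$ that uses one new task and satisfies
\[
\|\E\,G(\theta)-\nabla F(\theta)\|\le C\eps,\qquad\|G(\theta)\|\le CV.
\]
With two solves, take $G=g^{\rm For}_\eps$ and $V=1$. With one solve, choose $c_0,\dots,c_p$ such that $\sum_ic_i\pi(i)=\pi'(0)$ for all polynomials $\pi$ of degree at most $p$. In particular, $\sum_ic_i=0$. Draw $i$ uniformly from $\{0,\dots,p\}$ and set
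\[
G(\theta)=-\frac{\lambda(p+1)c_i}{r}\big(\phi^\star_{ir}(\theta)-\theta\big).
\]
Its bias is $O(r^p)$ by Lemma~\ref{lem:reg}(c). Assumption~\ref{a4} bounds $\|\phi^\star_{ir}(\theta)-\theta\|$, so we can take $V=1/r$.

Let $\Lambda_0,\dots,\Lambda_{p-1}$ be the Lagrange basis for the nodes $0,\dots,p-1$. Estimate $\nabla F(\theta_{t+1})-\nabla F(\theta_t)$ by
\begin{equation}\label{eq:incr}
\sum_{i=0}^{p-1}\big(\Lambda_i(\eps/r)-\Lambda_i(0)\big)\,G(\theta_t-ird_t),
\end{equation}
with a new task for each term. The weights are $O(\eps/r)$, so \eqref{eq:incr} has norm $O(V\eps/r)$. By Lemma~\ref{lem:reg}(a), interpolating $\nabla F$ along this line causes an error of at most $C\prod_{i<p}|\eps-ir|\le C\eps r^{p-1}=C\eps^2/r$. The bias of $G$ also contributes $O(\eps^2/r)$.

Restart every $Q=\lceil r/\eps\rceil$ steps with the mean of $\lceil V^2/\eps^2\rceil$ copies of $G(\theta_t)$. At the other steps, add the mean of $\lceil V^2/(r\eps)\rceil$ copies of \eqref{eq:incr}. Between restarts, the conditional biases sum to $O(\eps+Q\eps^2/r)=O(\eps)$. The martingale part has second moment $O(\eps^2+Q\eps^3/r)=O(\eps^2)$. This proves \eqref{eq:track} with $O(V^2/(r\eps^3))$ solves, which gives both stated bounds.

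\textbf{Inexact solutions.} In each case, $g_t$ is a sum of $O(1/\eps)$ means, and the coefficients of the solutions in each mean have total magnitude $O(1/\eps)$. Errors of size $\eps^3$ therefore change $g_t$ by $O(\eps)$. The arguments above apply to the exact estimators evaluated along the actual iterates. \done

\subsection{The key game}

The rest of the appendix proves Theorem~\ref{th:low}. Throughout, $g$ denotes a fresh standard Gaussian vector.

In the \emph{key game} with strength $\varrho$, a key $v$ is drawn uniformly from the unit sphere of $\R^D$. A player may request \emph{samples} $\varrho v+g/\sqrt D$. The player may also make \emph{probes}, which return $\ip vy$ exactly for an adaptively chosen $y$.

\begin{lemma}\label{lem:key}
Fix $\varrho$ and positive integers $N_0,N'$ with $N_0\varrho^2\le2^{-10}$. Suppose that a player uses at most $N_0$ samples and $N'$ probes. With probability $1-o(1)$ as $D\to\infty$, uniformly over players, every probe satisfies $|\ip vy|\le\|y\|/16$.
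\end{lemma}

\textbf{Proof.} Fix the player's randomness and reveal all $N_0$ samples at the start. Let $e_0$ be the direction of their sum. By the law of large numbers, $\ip v{e_0}^2\to N_0\varrho^2/(1+N_0\varrho^2)\le2^{-10}$ in probability.

The likelihood of the samples depends on $v$ only through $\ip v{e_0}$. Given the samples and this number, the part of $v$ orthogonal to $e_0$ is therefore uniform on a sphere. Orthonormalize the probes against $e_0$ and each other, obtaining $e_1,e_2,\dots$. By induction, given the samples and $\ip v{e_0},\dots,\ip v{e_{l-1}}$, the remaining part of $v$ is still uniform on a sphere. Hence $\E\ip v{e_l}^2\le1/(D-l)$. By Markov's inequality, $\sum_{l\ge0}\ip v{e_l}^2\le2^{-8}$ with probability $1-o(1)$. Every probe lies in the span of the $e_l$. \done

\medskip
By rescaling a sample and adding independent noise, the player can do the following:
\begin{equation}\label{eq:sample}
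\text{generate }\alpha v+\chi_0\,g/\sqrt D\text{ from one sample, whenever }|\alpha|\le\varrho\chi_0 .
\end{equation}
This also works when $\R^D$ is a coordinate subspace of a larger space in which $g$ lives.

\subsection{A chain with keys}

Fix $J\ge2$ and $m\ge1$, and let $D=Jm$ and $n=2D+1$. Write points of $\R^n$ as
\[
z=(s,x_1,\dots,x_J,y)\in\R\times(\R^m)^J\times\R^D .
\]
We call $x_1,\dots,x_J,y$ the \emph{blocks}, and put $[x]=\sqrt{1+\|x\|^2}$. Given unit vectors $u_j\in\R^m$ and $v_j\in\R^D$, define
\[
t_j=\frac{\ip{u_j}{x_j}}{[x_j]},\qquad q_j=\frac{\ip{v_j}y}{[y]}.
\]
These functions take values in $(-1,1)$ and are $1$-Lipschitz. Their derivatives of each positive order, and those of $[\,\cdot\,]$, are bounded independently of the dimension.

Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Let
\[
\beta(t)=S(8t-1),\qquad\chi(t)=1-S(8t-2),\qquad a(t)=\int_0^t\beta+4(1-\chi(t)).
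\]
Thus $\beta$ rises from $0$ to $1$ on $[\frac18,\frac14]$, $\chi$ falls from $1$ to $0$ on $[\frac14,\frac38]$, and $a=0$ on $(-\infty,\frac18]$. For a constant $R$, define
\begin{align*}
b_j&=\chi(t_j)\big(1+q_j+\beta(q_j)(1+t_j)\big)\in[0,4],\\
G_j&=1-S(\Sigma_j),\qquad\Sigma_j=\sum_{i<j}\chi(t_i-\tfrac14)+\sum_{\text{blocks }x}S([x]-R),\\
\ell(y)&=R^{-2}[y]\big(1-S([y]-R-1)\big).
\end{align*}
Let $\psi$ be smooth and compactly supported, with $\psi(s)=s$ for $|s|\le R+1$. Set
\begin{align*}
h&=R^{-2}\Big([s]+\sum_{\text{blocks }x}[x]\Big)-\ell(y)-\sum_ja(t_j),&B&=\sum_jG_jb_j-\ell(y),\\
\eta&=\psi(s)B,&W&=h-\partial_s\eta=h-\psi'(s)B.
\end{align*}
The function $h$ will enter the test loss and $\eta$ the training loss. The term $\ell$ ensures that
\begin{equation}\label{eq:split}
\nabla_yh=0\ \text{ if }[y]\le R+1,\qquad\text{whereas all }G_j=0\ \text{ if }[y]\ge R+1 .
\end{equation}

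\textbf{Truncation.} The \emph{level-$j$ truncation} deletes the terms $a(t_i)$ for $i\ge j$ and $G_ib_i$ for $i>j$, and replaces $b_j$ by $1+q_j$. It involves only $u_1,\dots,u_{j-1}$ and $v_1,\dots,v_j$. On the open set
\[
\mathcal O_j=\{z:\ q_j<\tfrac18,\ \ t_i<\tfrac18\text{ for all }i\ge j\},
\]
we have $G_i=0$ for $i>j$. On this set, $h$ and $B$ agree with their truncations at every level $j'\ge j$.

\begin{lemma}\label{lem:chain}
One can choose $R$ and $\psi$, independently of $J$, $m$ and the $u_j,v_j$, so that the following hold.
\begin{enumerate}
\item[(a)] The derivatives of $B$ and $\eta$ of each order $l\ge0$, and those of $h$ of each order $l\ge2$, are bounded by constants depending only on $l$. Each block of $\nabla h$ is $O(1)$, and $\|\nabla h\|\le C\sqrt J$. Also $h(0)\le CJ$ and $h\ge-CJ$. The same bounds hold for all truncations.
\item[(b)] $\|\nabla W(z)\|\ge R^{-2}/2$ whenever $t_J<\frac58$.
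\end{enumerate}
\end{lemma}

\textbf{Proof.} (a) Consider a sum of functions of separate blocks. Each of its derivatives of order $l\ge2$ has operator norm at most the largest such norm among the summands. This gives the higher-order bounds on $h$ and $\Sigma_j$. The other bounds on $h$ follow term by term.

After grouping by block, each summand $\varsigma$ of $\Sigma_j$ is nonnegative with bounded Hessian, so $\|\nabla\varsigma\|^2\le C\varsigma$. Thus $\|\nabla\Sigma_j\|^2\le C\Sigma_j$. Since $G_j$ vanishes where $\Sigma_j\ge1$, all its derivatives are bounded.

Near any point, at most one product $G_jb_j$ is not identically zero. Indeed, $b_j$ vanishes nearby if $t_j>\frac38$. If $t_j\le\frac38$, then $\chi(t_j-\frac14)=1$ nearby, so every $G_i$ with $i>j$ vanishes nearby. The bounds on $B$ and $\eta$ follow.

(b) Regard $U=\sum_j(a(t_j)+G_jb_j)$ as a function of the separate variables $t_j$, $q_j$ and the radii $[x]$. It is nonincreasing in each radius. Since at most one product is active, $|\partial U/\partial t_j|\le C_0$ and $\sum_j|\partial U/\partial q_j|\le C_0$, where $C_0$ depends only on $S$. Take $R=\max(4,4C_0)$. Then choose $\psi$ with $|\psi''|\sup|B|\le R^{-2}/4$, by multiplying $s$ by a sufficiently dilated cutoff.

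If $|s|>R$, then $|\partial_sW|\ge\frac34R^{-2}-\frac14R^{-2}$. So assume $|s|\le R$. Near such a point,
\[
W=R^{-2}\Big([s]+\sum_{\text{blocks }x}[x]\Big)-U .
\]

Suppose that some block $x$ has $[x]\ge R$. Differentiate in the direction $x/[x]$, which has norm below one. The derivative of $[x]$ is $1-[x]^{-2}\ge\frac34$. An overlap $t$ of this block has derivative $t/[x]^3$. Hence the derivative of $W$ is at least $\frac34R^{-2}-C_0R^{-3}\ge R^{-2}/2$.

Now suppose that all radii are below $R$. Let $j$ be the first index with $t_j<\frac58$. Then $G_j=1$, and $b_i=0$ for $i<j$. The later products $G_ib_i$ are nondecreasing in $t_j$. The term $4(1-\chi)$ in $a$ offsets the decrease of the factor $\chi$ in $b_j$. Therefore
\[
\partial U/\partial t_j\ge\beta(t_j)+\chi(t_j)\beta(q_j).
\]
If $t_j\ge\frac14$ or $q_j\ge\frac14$, the right side is at least $1$. The derivative of $W$ along $u_j$ is then at most
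\[
R^{-2}t_j-(1-t_j^2)/R\le-R^{-2}/2 .
\]
For $t_j\le-\frac12$ this follows from the first term. For $-\frac12<t_j<\frac58$ it follows from $1-t_j^2\ge\frac12$ and $R\ge4$.

In the remaining case $t_j,q_j<\frac14$. Here $\partial U/\partial q_j\ge1$, and $\partial U/\partial q_i=0$ for $i\ne j$. The same estimate applies to the derivative along $v_j$. \done

\subsection{The hard task distributions}

Let $\gamma>0$ be a sufficiently small constant. The constants $C$ and $c$ do not depend on $\gamma$.

\textbf{Base tasks.} For the first two distributions, let $r=\eps^{1/p}$ and $J=\lfloor1/(\eps r)\rfloor$. Note that $\eps\sqrt J\le1$. For a uniform sign $\sigma$, define
\begin{equation}\label{eq:base}
\hat f_\sigma(\phi)=\sigma\lambda\gamma\eps r^2\,\eta(\phi/r),\qquad f_\sigma(\phi)=\sigma\gamma\phi_s+\gamma^2\eps r\,h(\phi/r).
\end{equation}
Let $\Phi$ be the solution of \eqref{eq:inner} for this task. With $z=\theta/r$, $Z=\Phi/r$ and $e_s$ the unit vector of the coordinate $s$, optimality reads
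\begin{equation}\label{eq:Z}
Z=z-\sigma\gamma\eps\nabla\eta(Z)-\frac{\nu}{\lambda r}\big(\sigma\gamma e_s+\gamma^2\eps\nabla h(Z)\big).
\end{equation}

\textbf{Distribution I (one solve).} Let $\Xi>0$. Draw $\xi=\Xi g/\sqrt D$ in the $y$ block, conditioned on $\|\xi\|\le2\Xi$. With $\bar\phi=\phi-\xi$, set
\[
\hat f(\phi)=\hat f_\sigma(\bar\phi)+\tfrac\lambda2\big(\|\bar\phi\|^2-\|\phi\|^2\big),\qquad f(\phi)=f_\sigma(\bar\phi).
\]
Up to a constant, the objective \eqref{eq:inner} is the base objective evaluated at $\bar\phi$. Its solution is $\Phi+\xi$, and $F_\task$ is that of the base task.

\textbf{Distribution II (two solves).} Here the model is $(\phi,\omega)\in\R^n\times\R^n$ and the meta-parameter is $(\theta,w)$. Let $K=1+r\sqrt J$. Draw $\Gamma\in\R^{(n+1)\times(n+2)}$ with independent $\mathcal N(0,\gamma^2/D)$ entries, conditioned on $\|\Gamma\|\le4\gamma$. Write
\[
\hat\omega=(\omega,1),\qquad\Gamma^\top\hat\omega=\big(\xi(\omega),\xi'(\omega),\xi''(\omega)\big)\in\R^n\times\R\times\R,\qquad\bar\phi=\phi-\xi(\omega),
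\]
where the primes label components. Define
\[
\hat f(\phi,\omega)=\hat f_\sigma(\bar\phi)+\tfrac\lambda2\big(\|\bar\phi\|^2-\|\phi\|^2\big)-\lambda K\xi''(\omega),\qquad
f(\phi,\omega)=f_\sigma(\bar\phi)-\lambda\xi'(\omega).
\]
For a query $(\nu,(\theta,w))$, put $\hat\theta=(\theta,\nu,K)$. Expanding the squares shows that the objective \eqref{eq:inner} equals
\[
\Big[\nu f_\sigma(\bar\phi)+\hat f_\sigma(\bar\phi)+\tfrac\lambda2\|\bar\phi-\theta\|^2\Big]+\Big[\tfrac\lambda2\|\omega-w\|^2-\lambda\ip{\hat\omega}{\Gamma\hat\theta}\Big].
\]
This separates in $\bar\phi$ and $\omega$. With $\hat g=(\nabla f_\sigma(\Phi),\lambda,0)$, the solution and its test gradient are
\begin{equation}\label{eq:masked}
\omega=w+(\Gamma\hat\theta)_{1:n},\qquad\phi=\Phi+(\Gamma^\top\hat\omega)_{1:n},\qquad\nabla f=\big(\nabla f_\sigma(\Phi),\,-(\Gamma\hat g)_{1:n}\big).
\end{equation}
At $\nu=0$, the solution $\omega$ does not depend on column $n+1$ of $\Gamma$, while $\xi'(\omega)$ is odd in that column. Changing the sign of the column preserves the law of $\Gamma$. Hence $\E\,\xi'(\omega)=0$, and $F(\theta,w)$ equals the meta-objective of the base tasks at $\theta$.

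\textbf{Distribution III (unlimited solves).} Let $r=1$ and $J=\lfloor1/\eps\rfloor$. Draw independent $\xi_1,\dots,\xi_J\sim\mathcal N(0,I_D/D)$, conditioned on having norm at most $2$. Set
\[
\hat f=0,\qquad f(z)=\gamma\eps W(z)-\gamma\psi'(s)\sum_jG_j\,\chi(t_j)\frac{\ip{\xi_j}y}{[y]} .
\]
Then $F=\gamma\eps W$. For this distribution, $\Phi=Z$ denotes the solution itself.

\medskip
A \emph{level-$j$ task} is obtained by using the level-$j$ truncations of $h$ and $B$. In Distribution III we also delete the noise terms with index above $j$ and replace $\chi(t_j)$ by $1$. A query is \emph{$j$-tame} if $z=\theta/r$ satisfies $q_j\le\frac1{16}$ and $t_i\le\frac1{16}$ for all $i\ge j$.

\begin{lemma}\label{lem:inst}
For sufficiently small $\gamma$ and all choices of the $u_j,v_j$:
\begin{enumerate}
\item[(a)] All three distributions are admissible. Distribution I with $\Xi=\gamma$ also satisfies Assumption~\ref{a4}.
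\item[(b)] $\|\nabla F\|\ge c\gamma^2\eps$ whenever $t_J(\theta/r)<\frac58$.
\item[(c)] For a $j$-tame query, $Z\in\mathcal O_j$. The task and its truncations at all levels $j'\ge j$ give the same answer.
\end{enumerate}
\end{lemma}

\textbf{Proof.} (a) Lemma~\ref{lem:chain}(a) gives $\|\nabla^l\hat f_\sigma\|\le C\gamma r^{p+2-l}$ for $1\le l\le p+2$. It also gives $\|\nabla^lf_\sigma\|\le C\gamma^2r^{p+1-l}$ for $2\le l\le p+1$, and $\|\nabla f_\sigma\|\le\gamma+C\gamma^2\eps\sqrt J$. All these bounds are $O(\gamma)$.

Distribution I translates the losses and adds an affine function with gradient $-\lambda\xi$ to $\hat f$. Distribution II composes them with an affine map whose linear part has norm at most $2$. It also adds a quadratic with Hessian $O(\gamma)$ to $\hat f$, and an affine function with gradient $O(\gamma)$ to $f$. In Distribution III, the noise sum has bounded derivatives by the proof of Lemma~\ref{lem:chain}(a). So all required Lipschitz constants are $O(\gamma)$. The same holds for truncated tasks. In particular, all inner problems are $\lambda/2$-strongly convex for $\nu\in\mathcal V_0$.

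For a base task at $\nu=0$, equation \eqref{eq:Z} gives $\|Z-z\|\le C\gamma\eps$. Thus
\[
f_\sigma(\Phi)=\sigma\gamma\theta_s+\gamma^2\eps r\,(h(Z)+O(1)).
\]
The first term has mean zero, so $F(0)-\inf F\le C\gamma^2\eps rJ\le C\gamma^2$. In Distribution III the gap is at most $C\gamma\eps J\le C\gamma$.

(b) For Distribution III this is Lemma~\ref{lem:chain}(b). The meta-gradient of a base task is
\begin{align*}
\big(I+\sigma\gamma\eps\nabla^2\eta(Z)\big)^{-1}\big(\sigma\gamma e_s+\gamma^2\eps\nabla h(Z)\big)
&=\sigma\gamma e_s+\gamma^2\eps\big(\nabla h(Z)-\nabla^2\eta(Z)e_s\big)+O(\gamma^3\eps^2\sqrt J)\\
&=\sigma\gamma e_s+\gamma^2\eps\big(\nabla W(z)+O(\gamma)\big).
\end{align*}
Average over $\sigma$ and apply Lemma~\ref{lem:chain}(b).

(c) Solve the level-$j$ task. Each block of $Z-z$ has norm $O(\gamma)$. This follows from \eqref{eq:Z} and $\eps\le r$, or from $\|\nabla f\|\le C\gamma$ in Distribution III. Since $t_i$ and $q_j$ are $1$-Lipschitz functions of single blocks, $Z\in\mathcal O_j$. All the tasks in question agree near this solution, so it is the unique minimizer for each of them. \done

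\subsection{Reduction to the key game}

Draw all $u_j$ and $v_j$ independently and uniformly from their unit spheres. For a sufficiently large constant $C$, put
\begin{equation}\label{eq:rho}
\varrho=\frac{C\gamma\eps r}{\Xi}\ \text{ (I)},\qquad\varrho=\frac{C\eps}\gamma\ \text{ (II)},\qquad\varrho=\eps\ \text{ (III)},\qquad\text{and}\quad N_0=\lfloor2^{-10}\varrho^{-2}\rfloor .
\end{equation}
Consider a learner that makes at most $(J-1)N_0$ solves, with $k=1$, $2$ and $\infty$ respectively. Divide its solves into consecutive \emph{phases} of length $N_0$. From now on, $o(1)$ refers to $m\to\infty$ with the other parameters fixed, and it is uniform over learners.

In the \emph{truncated run}, each solve in phase $j$ is answered by the level-$j$ version of the selected task. The Gaussians $\xi$, $\Gamma$ and $\xi_i$ are drawn without conditioning. The solution formulas for I and II remain valid. In III we return zeros if the truncated inner problem is not strongly convex.

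Fix $j<J$. Condition on the learner's randomness, all signs, all $u_i$, the keys $v_1,\dots,v_{j-1}$, and the following record of the earlier phases:
\begin{itemize}
\item in I, the vectors $\xi$ of the tasks already used;
\item in II, the products $\Gamma\hat\theta$, $\Gamma\hat g$ and $\Gamma^\top\hat\omega$ of the earlier solves;
\item in III, the vectors $\xi_1,\dots,\xi_{j-1}$ of all tasks.
\end{itemize}
These data determine the earlier phases, and $v:=v_j$ is still uniform.

\begin{lemma}\label{lem:sim}
Suppose that for each $i<j$, every query of phase $i$ was $i$-tame. Then a player of the key game with strength $\varrho$ can simulate phase $j$ of the truncated run. The simulation has the correct joint law with $v$ until it aborts, which happens with probability $o(1)$. The player uses at most $N_0$ samples and $N_0+J$ probes, and probes the block $\theta_y$ of every query.
\end{lemma}

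\textbf{Proof.} The player first probes $v_1,\dots,v_{j-1}$, and then probes $\theta_y$ at each query.

\emph{Distribution III.} A level-$j$ task depends on $v$ and $\xi_j$ only through $\eps v+\xi_j$. This is one sample, and it tells the player the entire level-$j$ task.

\emph{Step 1: how a base solution depends on the key.} For the level-$j$ truncation, the chain rule gives
\[
\nabla_y\eta(z)=A_0(z)\,y+\sum_{i=1}^jA_i(z)\,v_i,\qquad A_j=\frac{\psi(s)G_j}{[y]}.
\]
The scalar functions $A_0$ and $A_j$ are bounded and Lipschitz, by the argument for Lemma~\ref{lem:chain}(a). Each $A_i$ with $i\ge1$ contains the factor $G_i$. Define
\[
\alpha(\phi)=-\frac{\sigma\gamma\eps r\,A_j(\phi/r)}{1+\sigma\gamma\eps A_0(\phi/r)} .
\]
Then
\begin{equation}\label{eq:alpha}
|\alpha|\le C\gamma\eps r,\qquad\alpha\text{ is }C\gamma\eps\text{-Lipschitz},\qquad\alpha(\Phi)\ne0\ \Longrightarrow\ \|\theta\|\le CK .
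\end{equation}
For the last claim, $A_j(Z)\ne0$ bounds the coordinate $s$ and every block of $Z$. Hence $\|\Phi\|\le Cr\sqrt J$, and $\|\theta-\Phi\|\le C$ by optimality.

Consider the $y$ block of \eqref{eq:Z}, and use \eqref{eq:split}. If $[Z_y]\le R+1$, then $\nabla_yh(Z)=0$ and
\[
(1+\sigma\gamma\eps A_0)\Phi_y=\theta_y-\sigma\gamma\eps r\sum_{i=1}^jA_iv_i .
\]
Otherwise $A_1,\dots,A_j$ vanish, and the equation reads $(1+O(\gamma))\Phi_y=\theta_y$ with a scalar factor. In both cases,
\begin{equation}\label{eq:span}
\Phi_y-\alpha(\Phi)v\in\spn(\theta_y,v_1,\dots,v_{j-1}),\qquad\nabla_yf_\sigma(\Phi)\in\spn(\theta_y).
\end{equation}
We claim that the player can compute
\begin{equation}\label{eq:known}
\alpha(\Phi),\qquad\Phi-\alpha(\Phi)v,\qquad\|\Phi\|,\qquad f_\sigma(\Phi),\qquad\hat f_\sigma(\Phi),\qquad\nabla f_\sigma(\Phi),
\end{equation}
where $v$ is embedded in the $y$ block. The player picks a unit vector $v'$ that has the same inner products with $\theta_y,v_1,\dots,v_{j-1}$ as $v$, and solves the base task with key $v'$. Some orthogonal map of the $y$ block fixes these vectors and sends $v'$ to $v$. It sends the computed solution to $\Phi$. It preserves the scalars in \eqref{eq:known}, and by \eqref{eq:span} it fixes the two vectors. This proves the claim.

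\emph{Step 2: Distribution I.} The answer is determined by \eqref{eq:known} and by $\alpha(\Phi)v+\xi$. The vector $\xi$ is fresh, because each task is solved once. By \eqref{eq:alpha} and \eqref{eq:sample}, one sample suffices.

\emph{Step 3: Distribution II.} Fix a task and index its solves by $l=1,2$. Let $\alpha_l=\alpha(\Phi_l)$, and define
\[
X_1=\spn(\hat\theta_1,\hat g_1),\qquad X_2=X_1+\spn(\hat\theta_2,\hat g_2),\qquad Y_l=\Gamma^\top\hat\omega_l+\alpha_lv .
\]
By \eqref{eq:masked}, answer $l$ is determined by \eqref{eq:known}, the restriction of $\Gamma$ to $X_l$, and $Y_l$. This includes the two loss values, since the last two entries of $Y_l$ are $\xi'(\omega_l)$ and $\xi''(\omega_l)$.

The first solve may have occurred in an earlier phase. In that case Lemma~\ref{lem:inst}(c) shows that $\Phi_1$ also solves the level-$j$ base task, with the same gradient, and that $\alpha_1=0$. The restriction of $\Gamma$ to $X_1$ and the vector $Y_1$ are then in the record. The player also needs $\ip v{\theta_{1,y}}$. To cover this case, we allow it to probe the $y$ blocks of all earlier queries at the start.\footnote{These are at most $JN_0$ preliminary probes, in addition to the $N_0+J$ probes counted in the statement. Lemma~\ref{lem:key} permits any fixed number of probes.} Let $\Pi_l$ be the orthogonal projection onto $X_l$. By \eqref{eq:span}, the probes determine $\Pi_lv$.

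We use the following property of a matrix with i.i.d.\ centered Gaussian entries. Suppose that its right products on a subspace $X$ and its left products on a subspace $\Omega$ have been revealed adaptively. Then $\Pi_\Omega^\perp\Gamma\Pi_X^\perp$ has the same conditional law as for a fresh copy of $\Gamma$. This follows by induction, because orthogonal projections of an isotropic Gaussian are independent. We apply it conditionally on $v$.

\emph{Right products.} For $l=1$, the player samples $\Gamma$ on $X_1$ directly. For $l=2$, let $x$ run through an orthonormal basis of $X_2\cap X_1^\perp$. The conditional law of $\Gamma x$ is that of
\begin{equation}\label{eq:right}
\frac{\ip{Y_1-\alpha_1v}x}{\|\hat\omega_1\|^2}\,\hat\omega_1+\frac\gamma{\sqrt D}\,\Pi^\perp_{\hat\omega_1}g,
\end{equation}
independently for different $x$. The player knows $\ip vx$, so it can sample these vectors. In both cases this determines $\omega_l$.

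\emph{Left products.} Write $\hat\omega_2=\tau\hat\omega_1+o_2$ with $o_2\perp\hat\omega_1$. Set $o_1=\hat\omega_1$, $\alpha_1'=\alpha_1$ and $\alpha_2'=\alpha_2-\tau\alpha_1$. Then $Y_1$ and $Y_2-\tau Y_1$ are the vectors $\Gamma^\top o_l+\alpha_l'v$ for $l=1,2$. Each has the conditional law of
\[
\Pi_l\big(\Gamma^\top o_l+\alpha_l'v\big)+\Pi_l^\perp\Big(\alpha_l'v+\gamma\|o_l\|\frac g{\sqrt D}\Big).
\]
The player knows the first term. By \eqref{eq:sample}, it can generate the second term from one sample if
\begin{equation}\label{eq:snr}
|\alpha_l'|\le\varrho\gamma\|o_l\| .
\end{equation}
If \eqref{eq:snr} fails, the player aborts. For $l=1$ it always holds, since $\|o_1\|\ge1$.

\emph{Step 4: proof of \eqref{eq:snr} for the second solve.} Decompose
\[
\hat\theta_2=\kappa\hat\theta_1+\kappa'\hat g_1+e,\qquad e\perp X_1 .
\]
We compare both sides of \eqref{eq:snr} with $\|e\|$. First, we claim that
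\begin{equation}\label{eq:signal}
|\alpha_2-\alpha_1|\le C\gamma\eps\|e\| .
\end{equation}
By \eqref{eq:alpha}, this is clear if $\|e\|\ge\frac12$ or if $\alpha_1=\alpha_2=0$. Assume that neither holds. Comparing last coordinates gives $|1-\kappa|\le\|e\|/K\le\frac12$.

Define the linear map $M(\theta,\nu,\cdot)=\nu\nabla f_\sigma(\Phi_1)-\lambda\theta$ on $\R^{n+2}$. It satisfies $\|M\|\le C$ and $M\hat g_1=0$, so $M\hat\theta_2=\kappa M\hat\theta_1+Me$. By \eqref{eq:alpha}, at least one of $\hat\theta_1,\hat\theta_2$ has norm at most $CK$. In either case, $\|M\hat\theta_1\|\le CK$.

The gradient of the second base objective at $\Phi_1$ is $M(\hat\theta_2-\hat\theta_1)$. Strong convexity therefore gives
\[
\|\Phi_2-\Phi_1\|\le\frac2\lambda\big\|(\kappa-1)M\hat\theta_1+Me\big\|\le C\|e\| .
\]
The Lipschitz bound in \eqref{eq:alpha} now proves \eqref{eq:signal}.

Next, $\|o_2\|$ is at least the norm of the projection of $\omega_2$ onto $\omega_1^\perp\subset\R^n$. This subspace has dimension at least $2D$, and $\omega_1^\perp\times\{0\}$ is orthogonal to $\hat\omega_1$. By \eqref{eq:right}, given $v$ and the past, the projection is Gaussian with covariance $(\gamma^2\|e\|^2/D)I$. Anderson's inequality says that shifting a centered Gaussian cannot increase the probability of a centered ball \citep{anderson}. Hence
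\[
\Pr\big(\|o_2\|<\gamma\|e\|\big)\le\Pr\big(\|g\|^2<D\big)=o(1),\qquad g\sim\mathcal N(0,I_{2D}).
\]
Finally, comparing the last coordinates of $\hat\omega_1$ and $\hat\omega_2$ gives $|1-\tau|\le\|o_2\|$. So, outside the event just bounded,
\[
|\alpha_2'|\le|\alpha_2-\alpha_1|+|1-\tau|\,|\alpha_1|\le C\gamma\eps\|e\|+C\gamma\eps r\|o_2\|\le C\eps\|o_2\| .
\]
This is \eqref{eq:snr}. A union bound over the $N_0$ solves of the phase completes the proof. \done

\subsection{Proof of Theorem~\ref{th:low}}

Consider the truncated run. Each query of phase $j$ is independent of $u_i$ for every $i\ge j$, so $\E\,t_i^2\le1/m$ at that query. The output is independent of $u_J$. By Markov's inequality and a union bound, all these overlaps are at most $\frac1{16}$ with probability $1-o(1)$.

Suppose that the phases before $j$ contain only tame queries. By Lemmas~\ref{lem:sim} and~\ref{lem:key}, with probability $1-o(1)$ every query of phase $j$ has $|\ip{v_j}{\theta_y}|\le\|\theta_y\|/16$. This implies $q_j\le\frac1{16}$. By induction over the $J-1$ phases, with probability $1-o(1)$ every query is tame for its phase and the output has $t_J\le\frac1{16}$.

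The events on which the three distributions are conditioned have probability $1-o(1)$. For the vectors, this is the law of large numbers. For $\Gamma$, we use that an $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ \citep[Theorem II.13]{ds}. The number of tasks used is bounded independently of $m$. We can therefore couple the true and truncated runs so that all their Gaussians agree with probability $1-o(1)$. By Lemma~\ref{lem:inst}(c), the runs then agree for as long as the queries are tame.

By Lemma~\ref{lem:inst}(b), the true output satisfies $\|\nabla F(\theta_{\rm out})\|\ge c\gamma^2\eps$ with probability $1-o(1)$. For large $m$, some fixed choice of the $u_j$ and $v_j$ therefore gives an admissible distribution with
\[
\E\|\nabla F(\theta_{\rm out})\|\ge c\gamma^2\eps/2 .
\]
Any better accuracy requires more than $(J-1)N_0$ solves. With $\gamma$ fixed, \eqref{eq:rho} gives the following values.
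\begin{itemize}
\item In Distribution I with $\Xi=\gamma$, we have $(J-1)N_0=\Omega((\eps r)^{-3})=\Omega(\eps^{-3-3/p})$.
\item In Distribution I without Assumption~\ref{a4}, $\Xi$ is unrestricted. So $N_0$ is arbitrarily large, and $N_1=\infty$.
\item In Distribution II, we have $(J-1)N_0=\Omega(\eps^{-3}/r)=\Omega(\eps^{-3-1/p})$.
\item In Distribution III, we have $(J-1)N_0=\Omega(\eps^{-3})$. \done
\end{itemize}

\end{document}
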